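# A THRESHOLD FOR THE ANCILLARITY PARADOX UNDER A POWER SERIES SAMPLE SIZE WITH UNKNOWN PARAMETER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The sum of a bounded vector function over $m\ge2$ future observations is predicted, under quadratic loss, from a sample of random size $N$ drawn from a completely unknown distribution. The size $N$ has a power series law whose parameter is known only to lie in an interval with endpoints $a\le b$. Let $\sigma$ be the sum of the reciprocals of the possible positive values of $N$. We prove that, in every nondegenerate problem, the predictor which is minimax for each fixed size is inadmissible if $\log(b/a)<2\sigma-K_1$ and admissible if $\log(b/a)\ge2\sigma+K_2$. The constants do not depend on the family of laws of $N$. For Poisson $N$ the predictor is inadmissible exactly when $a>0$ and $b<\infty$. In the multinomial problem with positive definite loss, $\sigma=\infty$ and $0<a\le b<\infty$, a predictor which adds positive pseudo-counts to the data is admissible only if they can be chosen independently of $N$.

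*Mathematics Subject Classification.* 62C15; Secondary 62C20, 62G05.

*Key words and phrases.* Ancillarity paradox, admissibility, nonparametric prediction, Müntz polynomial, subordinator.

## 1. Introduction

Consider a population described by an arbitrary probability measure $P$ on a measurable space $(\mathcal Y,\mathcal B)$. Let $U_1,U_2,\dots$ and $V_1,\dots,V_m$, $m\ge2$, be independent with law $P$. We observe $U^N=(U_1,\dots,U_N)$, where $N$ is independent of these variables and its law does not involve $P$. Given a bounded measurable function $z:\mathcal Y\to\mathbb R^k$, we predict $Y^m=\sum_{j=1}^m z(V_j)$ under the loss
$$|d-Y^m|^2=(d-Y^m)^TC(d-Y^m),$$
where $C$ is symmetric and nonnegative definite. We exclude the degenerate case in which $C^{1/2}z$ is constant.

The conditionality principle tells us to treat the observed size as fixed, and so to use the predictor $d^1(N,U^N)$ which is minimax for that size. When the law of $N$ is known, this predictor can in general be improved. This is an ancillarity paradox. In practice, however, the rate of a Poisson stream or the probability of response in a survey is not known. How much must one know about the law of $N$ for the paradox to occur?

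We answer this question for power series laws whose parameter lies in an interval with endpoints $a\le b$. Up to an additive constant, the critical value of $\log(b/a)$ is
$$2\sum_{n\ge1:\ \Pr(N=n)>0}\frac1n .$$
Below it, an explicit affine predictor dominates $d^1$. Above it, no predictor dominates $d^1$. For a Poisson size, any two positive finite bounds on the rate produce the paradox, while one bound alone does not. If each of $M$ units responds with an unknown probability in $[\varepsilon,1-\varepsilon]$, the transition occurs when $\varepsilon$ is of order $1/M$.

The ancillarity paradox goes back to Brown [4], who found it in regression with a random design and also allowed the covariance of the design to be unknown. Wang [13] obtained a version for estimated confidence. For random sample sizes it was established by He [8] for multinomial probabilities and by Amrhein [1] for hypergeometric proportions. The closest work is that of Wilczyński [14], whose model we use. He derived $d^1$, found the minimax predictor for a known law of $N$, and proved that $d^1$ is not minimax when this law is nondegenerate. He also considered a totally unknown law, for which the worst case is an empty sample. We know of no earlier admissibility theorem for $d^1$ between these two extremes.

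The final sections show that, for multinomial data, the paradox extends to other rules whose shrinkage depends on the sample size, and work out the standard families of laws.

## 2. Admissibility of the fixed-size minimax predictor

We first fix the notation. Put
$$X^n=\sum_{j=1}^n z(U_j),\qquad p=E_Pz(U_1),\qquad R_1(P)=E_P|z(U_1)-p|^2 .$$
Let $p_0$ be a cluster point of the means $p$ along a sequence of laws on which $R_1$ tends to its supremum, and put $R_2(P)=|p-p_0|^2$. By [14, (21) and (22)], a minimax predictor for the fixed size $n\ge1$ is $d^1=m\delta^1$, where
$$\delta^1(n,U^n)=\frac{X^n+A(n)p_0}{n+A(n)},\qquad A(s)=\frac{s+\sqrt{ms(s+m-1)}}{m-1}. \tag{1}$$
For $n=0$ we put $\delta^1=p_0$. The only property of $p_0$ needed below is that it lies in the closed convex hull of $z(\mathcal Y)$.

We assume that
$$\Pr\nolimits_\theta(N=n)=\frac{w_n\theta^n}{g(\theta)},\qquad g(\theta)=\sum_{n\ge0}w_n\theta^n,\qquad\theta\in\Theta. \tag{2}$$
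The weights $w_n\ge0$ are known, and $\Theta\subset(0,\infty)$ is a nonempty interval on which $0<g<\infty$. Its endpoints $a\le b$ need not belong to it. Define
$$S=\{n:w_n>0\},\qquad S_+=S\setminus\{0\},\qquad \sigma=\sum_{n\in S_+}\frac1n,\qquad L=\log\frac ba .$$
Both $\sigma$ and $L$ may be infinite. A known law of $N$ corresponds to $a=b$.

The risk of a predictor $d=m\delta$ is
$$R(d,P,\theta)=mR_1(P)+m^2\bar R(\delta,P,\theta),\qquad \bar R(\delta,P,\theta)=E_{P,\theta}|\delta-p|^2. \tag{3}$$
Admissibility and minimaxity refer to all pairs $(P,\theta)$ and all measurable predictors. Since the loss is convex, randomization need not be considered. We also allow $m=\infty$, which will mean estimation of $p$ with risk $\bar R$. In that case $A(s)=\sqrt s$, and (1) is the estimator of Hodges and Lehmann [9] in vector form.

Our main result is the following.

**Theorem 1.** *There are an absolute constant $K_1$ and a constant $K_2$, depending only on $z,C,p_0$ and $m$, such that the following holds for every family (2).*

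*(i) If $L<2\sigma-K_1$, then $d^1$ is inadmissible. It is dominated by a predictor $d^*$ which is affine in $X^n$ for each $n$ and differs from $d^1$ for only finitely many $n$. If also $g(b)<\infty$, then for some $\eta>0$*
$$R(d^*,P,\theta)\le(1-\eta)R(d^1,P,\theta)\quad\text{for all }P\text{ and }\theta\in\Theta,$$
*so that $d^1$ is not minimax.*

*(ii) If $L=\infty$ or $L\ge2\sigma+K_2$, then $d^1$ is admissible.*

*In particular, if $\sigma=\infty$, then $d^1$ is inadmissible if and only if $a>0$ and $b<\infty$.*

Thus the paradox occurs on every compact interval of parameters exactly when the possible sample sizes satisfy the Müntz condition $\sum1/n=\infty$. For $\sigma<\infty$ the theorem leaves undecided a window of bounded length. We do not estimate the gain $\eta$, which may be very small.

## 3. Proof of the main result

Both parts rest on the representation
$$A(s)=\gamma s+\int_0^\infty\frac{s}{s+r}\,\rho(r)\,dr, \tag{4}$$
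where, for finite $m$,
$$\gamma=\frac1{\sqrt m-1},\qquad \rho(r)=\frac{\sqrt m}{\pi(m-1)}\sqrt{\frac{m-1-r}{r}}\;\mathbf 1_{(0,m-1)}(r).$$
It follows from $\pi^{-1}\int_0^c(s+r)^{-1}(r(c-r))^{-1/2}dr=(s(s+c))^{-1/2}$. For $m=\infty$ it holds with $\gamma=0$ and $\rho(r)=1/(\pi\sqrt r)$. In all cases
$$\gamma+\int_0^\infty\frac{\rho(r)}{1+r}\,dr=A(1)\le3,\qquad \rho(r)\ge\frac1{\pi\sqrt r}\ge1\quad\text{for }0<r\le\tfrac1{10}. \tag{5}$$

For (i) we construct a polynomial which is positive on $[a,b]$ but becomes negative there when its $n$th coefficient is multiplied by $A(n)$. For (ii) we combine the Dirichlet priors belonging to the different sample sizes into one measure on $(P,\theta)$, and estimate the error caused by restricting it to $\Theta$.

### 3.1. Three lemmas on exponential sums

The use of Blaschke products and contour integrals for Müntz systems is classical; see [3] and [11, Chapter 15]. Related inequalities between finite and infinite ranges are given in [7]. Here we must identify the relevant range up to an absolute constant.

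For a set $\Lambda$ of positive integers with $\tau=\sum_{n\in\Lambda}1/n<\infty$, put
$$B(s)=\prod_{n\in\Lambda}\frac{n-s}{n+s},\qquad H(s)=e^{2\tau s}B(s).$$
These functions are holomorphic for $\operatorname{Re}s>-1$, and $|B|\le1$ for $\operatorname{Re}s\ge0$.

**Lemma 1.** *(a) $\frac12\le H(r)\le2$ for real $|r|\le\frac12$.*

*(b) $|H(s)|\le3(1+|s|)$ for $|\operatorname{Re}s|\le\frac12$.*

*(c) $|H'(n)|\ge100^{-n}$ for $n\in\Lambda$.*

*Proof.* We use
$$0\le2\operatorname{artanh}u-2u\le u^3,\qquad 0\le u\le\tfrac12. \tag{6}$$
It gives $|\log H(r)|\le\frac18\sum_{n\ge1} n^{-3}<\log2$, which is (a).

Let $r=\operatorname{Re}s$. If $-\frac12\le r\le0$, then $|H(s)|\le H(r)\le2$. If $0\le r\le\frac12$, then
$$\log\Big|\frac{n-s}{n+s}\Big|=-\operatorname{artanh}\frac{2nr}{n^2+|s|^2}\le-\frac{2nr}{n^2+|s|^2}.$$
Comparison with an integral now yields (b):
$$\log|H(s)|\le\sum_{n\ge1}\frac{|s|^2}{n(n^2+|s|^2)}\le1+\tfrac12\log(1+|s|^2).$$

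Finally,
$$|H'(n)|=\frac{e^2}{2n}\prod_{j\in\Lambda,\ j\ne n}\frac{|j-n|}{j+n}\,e^{2n/j}.$$
By (6), the factors with $j>2n$ have product at least $\exp(-\sum_{j>2n}n^3/j^3)\ge e^{-n/8}$. Each remaining factor is at least $|j-n|/(3n)$, a number less than one. Their product is therefore at least $(n-1)!\,n!/(3n)^{2n-1}\ge(3e)^{-2n}$. This proves (c). □

For $m=\infty$, multiplying the coefficient of $e^{-nx}$ by $A(n)$ is differentiation of order one half. The next lemma is in the spirit of the local flexibility of fractional operators discovered in [6], although we use no result of that paper.

**Lemma 2.** *There is an absolute constant $K_1>0$ such that, for every finite $\Lambda$, the numbers*
$$u_n=\frac{2n}{(n+\frac14)(n+1)^3}\prod_{j\in\Lambda,\ j\ne n}\frac{j+n}{j-n},\qquad n\in\Lambda, \tag{7}$$
*satisfy*
$$\sum_{n\in\Lambda}u_ne^{-nx}>0>\sum_{n\in\Lambda}A(n)u_ne^{-nx}\qquad\text{for }0\le x\le2\tau-K_1 .$$

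*Proof.* Let $x\ge0$ and $\xi=x-2\tau\le0$. Put
$$G(s)=\frac{H(s)}{(\frac14-s)(1-s)^3},\qquad \langle F\rangle=\frac1{2\pi i}\int_{-i\infty}^{i\infty}F(s)G(s)e^{s\xi}\,ds .$$
The function $G(s)e^{s\xi}$ is $e^{sx}$ times a rational function of order $|s|^{-4}$ at infinity. Its poles in the left half-plane are the points $-n$, $n\in\Lambda$, with residues $u_ne^{-nx}$. Closing the contour to the left gives, for $r>0$,
$$\langle1\rangle=\sum u_ne^{-nx},\qquad\langle-s\rangle=\sum nu_ne^{-nx},\qquad\Big\langle\frac s{s-r}\Big\rangle=\sum\frac n{n+r}u_ne^{-nx}.$$

We estimate these integrals by moving the contour to the right. By Lemma 1(b), the integral of $(1+|s|)|G(s)|$ over each of the lines $\operatorname{Re}s=\frac18,\frac15,\frac12$ is bounded by an absolute constant. All implied constants below are therefore absolute.

Moving to $\operatorname{Re}s=\frac12$, we obtain
$$\langle1\rangle=(4/3)^3H(\tfrac14)e^{\xi/4}+O(e^{\xi/2}). \tag{8}$$
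Moving to $\operatorname{Re}s=\frac18$, we obtain $\langle-s\rangle=O(e^{\xi/8})$. On this line $|s-r|\ge r/4$ when $r>\frac16$, and hence
$$\Big\langle\frac s{s-r}\Big\rangle=O\Big(\frac{e^{\xi/8}}{1+r}\Big),\qquad r>\tfrac16 .$$
For $0<r\le\frac16$ we move to $\operatorname{Re}s=\frac15$ and cross the pole at $r$:
$$\Big\langle\frac s{s-r}\Big\rangle=-rG(r)e^{r\xi}+O(e^{\xi/5}).$$
Here $G(r)\ge2$ by Lemma 1(a). Thus (4) and (5) give
$$\sum A(n)u_ne^{-nx}\le-2\int_0^{1/10}re^{r\xi}\,dr+O(e^{\xi/8})\le-\frac{e^{\xi/10}}{100}+O(e^{\xi/8}). \tag{9}$$
Since $H(\frac14)\ge\frac12$, the expression (8) is positive and (9) is negative once $-\xi$ exceeds an absolute constant. □

**Lemma 3.** *There are absolute constants $c_1,K_0>0$ with the following property. If $\tau<\infty$ and $\Psi(x)=\psi_0+\sum_{n\in\Lambda}\psi_ne^{-nx}$ with $\sum|\psi_n|<\infty$, then*
$$|\psi_n|\le c_1^n\,e^{(2n-1)\tau}\int_0^{2\tau+K_0}|\Psi(x)|e^{x/2}\,dx,\qquad n\in\Lambda .$$

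*Proof.* Define
$$G_0(s)=\frac{H(s)}{(1+s)^3},\qquad G_n(s)=\frac{(1+n)^3}{nH'(n)}\cdot\frac{sH(s)}{(s-n)(1+s)^3},\quad n\in\Lambda .$$
These functions are holomorphic for $\operatorname{Re}s>-1$. For $j,n\in\Lambda\cup\{0\}$, the value $G_n(j)$ is one if $j=n$ and zero otherwise.

In the strip $|\operatorname{Re}s|\le\frac12$ we have $|s|\le|s-n|$. So Lemma 1 gives $|G_n(s)|\le c^{n+1}(1+|s|)^{-2}$ there, with $c$ absolute. Let
$$\varphi_n(\xi)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}G_n(s)e^{s\xi}\,ds .$$
Moving the contour to either side of the strip shows that $|\varphi_n(\xi)|\le c^{n+1}e^{-|\xi|/2}$. Also $\varphi_n(\xi)=0$ for $\xi\le-2\tau$, because the integrand is then $O(|s|^{-3})$ in the right half-plane. By Fourier inversion and analytic continuation,
$$\int_{-2\tau}^\infty\varphi_n(\xi)e^{-s\xi}\,d\xi=G_n(s),\qquad\operatorname{Re}s>-\tfrac12 .$$
Termwise integration of $\Psi(\xi+2\tau)\varphi_n(\xi)$ therefore gives
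$$|\psi_n|e^{-2n\tau}\le c^{n+1}\mathcal J,\qquad \mathcal J=\int_{-2\tau}^\infty|\Psi(\xi+2\tau)|e^{-|\xi|/2}\,d\xi<\infty. \tag{10}$$
By (10), the part of $\mathcal J$ over $\xi>K_0$ is at most $2\mathcal J\sum_{n\ge0}c^{n+1}e^{-(n+1/2)K_0}$. For a large absolute $K_0$ this is at most $\mathcal J/2$. Since $e^{-|\xi|/2}\le e^{\xi/2}$, it follows that
$$\mathcal J\le2e^{-\tau}\int_0^{2\tau+K_0}|\Psi(x)|e^{x/2}\,dx .$$
Substitution in (10) proves the lemma. □

### 3.2. Inadmissibility

Suppose that $L<2\sigma-K_1$. Then $0<a\le b<\infty$, and some finite $\Lambda\subset S_+$ satisfies $L\le2\tau-K_1$. With $u_n$ given by (7), put
$$\delta^*(n,U^n)=\delta^1(n,U^n)-\varepsilon\beta_n(X^n-np_0),\qquad\beta_n=\frac{(n+A(n))u_n}{nw_nb^n}, \tag{11}$$
for $n\in\Lambda$. For other $n$ put $\delta^*=\delta^1$. Let $d^*=m\delta^*$.

For every real $\beta$,
$$E_P|p_0+\beta(X^n-np_0)-p|^2=n\beta^2R_1(P)+(1-n\beta)^2R_2(P). \tag{12}$$
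The rule $\delta^1$ corresponds to $\beta=1/(n+A(n))$. Consequently
$$\begin{aligned}g(\theta)\big[\bar R(\delta^*,P,\theta)-\bar R(\delta^1,P,\theta)\big]={}&-2\varepsilon R_1(P)\sum_{n\in\Lambda}u_n(\theta/b)^n+2\varepsilon R_2(P)\sum_{n\in\Lambda}A(n)u_n(\theta/b)^n\\&+\varepsilon^2\sum_{n\in\Lambda}w_n\theta^n\beta_n^2\big[nR_1(P)+n^2R_2(P)\big].\end{aligned} \tag{13}$$
Apply Lemma 2 with $x=\log(b/\theta)$. On the compact interval $[a,b]$ the first sum is positive and the second is negative. For small $\varepsilon>0$, the right side is therefore at most $-c\,(R_1(P)+R_2(P))$, with $c>0$ independent of $P$ and $\theta$. Since $R_1$ does not vanish identically, $d^*$ dominates $d^1$.

By (3) and (12), the risk of $d^1$ is at most a constant multiple of $R_1+R_2$. If $g(b)<\infty$, the bound $g(\theta)\le g(b)$ thus gives the factor $1-\eta$. This proves (i).

### 3.3. Admissibility

Suppose that
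$$\bar R(\delta,P,\theta)\le\bar R(\delta^1,P,\theta)\quad\text{for all }P\text{ and }\theta\in\Theta. \tag{14}$$
After multiplying $z,p_0$ and $\delta$ by $C^{1/2}$, we may assume that $C$ is the identity. We show that, under the hypotheses of (ii), $\delta=\delta^1$ at every sample whose size is in $S$. Assume instead that they differ at $(y_1,\dots,y_{n_0})$, with $n_0\in S$. Let $D$ be the diameter of $z(\mathcal Y)$.

*Step 1. Reduction to a finite alphabet.* Write
$$p_0=\sum_{i\in I}\alpha_i\zeta_i,\qquad\alpha_i>0,\qquad\sum_{i\in I}\alpha_i=1,$$
where $I$ is finite and the $\zeta_i$ lie in the closure of $z(\mathcal Y)$. The $\zeta_i$ need not be distinct, so we may take $|I|\ge2$. This representation is fixed once and for all. Choose $y_i^\nu\in\mathcal Y$ with $z(y_i^\nu)\to\zeta_i$ as $\nu\to\infty$.

Adjoin to $I$ a disjoint set $J_0$ of $n_0$ letters standing for $y_1,\dots,y_{n_0}$, and put $\zeta_j=z(y_j)$ for $j\in J_0$. If each $i\in I$ stands for $y_i^\nu$, a word $\omega$ over $I\cup J_0$ becomes a sample, and a probability vector $q$ becomes a law on $\mathcal Y$. We consider only words with length in $S$. Let $h^\nu(\omega)$ be the value of $\delta-\delta^1$ at this sample.

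The right side of (14) is at most $D^2$. Taking $q$ uniform shows that $h^\nu(\omega)$ is bounded in $\nu$ for each $\omega$. Along a diagonal subsequence, $h^\nu(\omega)\to h(\omega)$ for all $\omega$. The limit is nonzero at the word representing $(y_1,\dots,y_{n_0})$. By Fatou's lemma,
$$\sum_{n\in S}w_n\theta^n\Delta_n(q)\le0,\qquad \Delta_n(q)=\sum_{\omega\text{ of length }n}q^\omega\Big[|h(\omega)|^2+2h(\omega)^T\big(\delta^1(\omega)-p(q)\big)\Big],$$
for all $q$ and $\theta\in\Theta$. Here $q^\omega$ is the probability of $\omega$, $p(q)=\sum q_i\zeta_i$, and $\delta^1(\omega)$ is computed from the values $\zeta_i$.

We now use the stepwise Bayes device familiar from nonparametric admissibility proofs [5, 10]. Among the words with $h\ne0$, choose one, $\omega^*$, whose set $J$ of letters from $J_0$ has the fewest elements. From now on words use only letters of $I\cup J$, and $q$ lies in the open simplex over $I\cup J$. Every such word with $h\ne0$ contains all letters of $J$. Hence
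$$Q_n(q)=\Delta_n(q)\Big/\prod_{j\in J}q_j$$
is a polynomial of degree at most $n+1$. It vanishes for $n<|J|$, and
$$\sum_{n\in S}w_n\theta^nQ_n(q)\le0,\qquad\theta\in\Theta. \tag{15}$$

Each bracket in $\Delta_n$ is at least $-D^2$. The probability that all letters of $J$ occur is at most $n^{|J|}\prod_Jq_j$, where $0^0=1$. So $Q_n\ge-D^2n^{|J|}$, and (15) implies
$$\sup_q\sum_{n\in S}w_n\theta^n|Q_n(q)|\le2D^2\sum_{n\in S}w_n\theta^nn^{|J|}<\infty,\qquad a<\theta<b. \tag{16}$$

*Step 2. Dirichlet measures.* Put
$$\mu(dq)=\prod_{i\in I}q_i^{-1}\,dq,\qquad t=t(q)=-\sum_{i\in I}\alpha_i\log q_i\ge0 .$$
The measure $e^{-\lambda t}\mu$ is finite for every $\lambda>0$. Suppose that $\omega$ has length $n$ and letter counts $x_i$, and contains all of $J$. Then $q^\omega\prod_Jq_j^{-1}e^{-\lambda t}\mu(dq)$ is proportional to the Dirichlet law with parameters $x_i+\lambda\alpha_i$, $i\in I$, and $x_j$, $j\in J$. Under this law $p(q)$ has mean $(\sum x_i\zeta_i+\lambda p_0)/(n+\lambda)$.

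For $\lambda=A(n)$ this mean is $\delta^1(\omega)$, so the terms linear in $h$ integrate to zero. Thus
$$D_n:=\int Q_ne^{-A(n)t}\,d\mu\ge0,\qquad n\in S_+,$$
with equality only if $h$ vanishes on all words of length $n$.

If $0\in S$, we also have
$$\int Q_0\,\chi(t)\,d\mu=|h(\varnothing)|^2\int\chi(t)\,d\mu \tag{17}$$
for every measurable $\chi$ with $|\chi(t)|\le\mathrm{const}\cdot e^{-\lambda t}$ for some $\lambda>0$. Indeed, both sides vanish if $J\ne\varnothing$. If $J=\varnothing$, the image under $t$ of the vector measure $(p(q)-p_0)e^{-\lambda t}\mu(dq)$ has zero Laplace transform. It is therefore zero, which gives (17).

It suffices to prove that $D_n=0$ for all $n\in S_+$. For then $\omega^*$ must be the empty word, and (15) reduces to $Q_0\le0$. By (17) this forces $h(\omega^*)=0$, a contradiction.

*Step 3. One measure for all sample sizes.* Since $s/(s+r)=\int_0^\infty(1-e^{-sx})re^{-rx}dx$, formula (4) shows that $A$ is a Bernstein function with $A(0)=0$. Hence there is a nondecreasing Lévy process $(T_t)_{t\ge0}$ with $Ee^{-sT_t}=e^{-tA(s)}$; see [12, Chapter 5]. Define
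$$\kappa(x,t)=e^{x/2}\,E\big[e^{-T_t/2}\,\mathbf 1\{T_t\le x\}\big],\qquad x\ge0 .$$
Then
$$\kappa(x,t)\le e^{x/2}e^{-A(1/2)t},\qquad\int_0^\infty e^{-nx}\kappa(x,t)\,dx=\frac{e^{-A(n)t}}{n-\frac12},\quad n\ge1. \tag{18}$$

Choose $a<a'<b'<b$ and put
$$\ell=\log(b'/a'),\qquad\psi_n(q)=w_nb'^{\,n}Q_n(q),\qquad\Psi(x,q)=\sum_{n\in S}\psi_n(q)e^{-nx}.$$
By (15), $\Psi\le0$ for $0\le x\le\ell$. By (16) and (18), the number
$$W=\int\!\!\int_0^\ell|\Psi|\,\kappa\,dx\,d\mu=-\int\!\!\int_0^\ell\Psi\,\kappa\,dx\,d\mu$$
is finite and may be computed term by term.

The integral of $\psi_0\kappa$, if this term is present, is nonnegative by (17). For $n\ge1$ write $\int_0^\ell=\int_0^\infty-\int_\ell^\infty$ and apply (18). We obtain
$$W+\sum_{n\in S_+}\frac{w_nb'^{\,n}D_n}{n-\frac12}\ \le\ \mathcal E:=2\sum_{n\in S_+}e^{-(n-1/2)\ell}\int|\psi_n|\,e^{-A(1/2)t}\,d\mu. \tag{19}$$

*Step 4. The case $L=\infty$.* Here we pass to a limit, as in Blyth's method [2]. Fix $\theta_0\in(a,b)$ and take $a'<\theta_0<b'$. By (16) at $\theta_0$,
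$$\sum_{n\in S_+}e^{-n\ell}|\psi_n|=\sum_{n\in S_+}w_na'^{\,n}|Q_n|\le\mathrm{const}\cdot a',$$
uniformly in $q,a',b'$. Hence $\mathcal E\le\mathrm{const}\cdot a'e^{\ell/2}=\mathrm{const}\cdot b'e^{-\ell/2}$. Dividing (19) by $b'$ gives
$$\frac{w_n\theta_0^{\,n-1}D_n}{n-\frac12}\le\mathrm{const}\cdot e^{-\ell/2}.$$
Since $\ell$ can be arbitrarily large, $D_n=0$ for every $n\in S_+$.

*Step 5. The case $\sigma<\infty$.* All constants in this step depend only on $(\alpha_i)_{i\in I}$ and $m$. In particular they do not depend on $J$.

If $J=\varnothing$, let $v$ consist of the first $|I|-1$ coordinates of $q$. If $J\ne\varnothing$, let $v=(q_i)_{i\in I}$ and write $q_j=(1-\sum v_i)v'_j$ for $j\in J$, with $v'$ in the simplex over $J$. Then
$$dq=\Big(1-\sum v_i\Big)^{|J|-1}dv\,dv'.$$
In either case $v$ ranges over an open simplex, of dimension $|I|-1$ or $|I|$. Fix a closed cube inside each of these two simplices, and let $\Gamma$ be the set of $q$ whose $v$ lies in the cube. On $\Gamma$ we have $t\le t_0$ for a constant $t_0$.

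We claim that
$$\int|\psi_n|\,e^{-A(1/2)t}\,d\mu\le c_2^n\int_\Gamma|\psi_n|\,d\mu,\qquad n\in S_+. \tag{20}$$
For fixed $v'$, the function $\psi_n$ is a polynomial in $v$ of degree at most $n+1$. Its supremum over the simplex is at most $c^n$ times its $L^1$ norm on the cube. To see this, expand it in products of Legendre polynomials of the cube. The number of terms grows polynomially in $n$, and so does the ratio of each coefficient to the $L^1$ norm. Each product is at most exponential in $n$ on the simplex.

Next, $e^{-A(1/2)t}\prod_Iq_i^{-1}$ is an integrable function of $v$ alone, and $\prod_Iq_i^{-1}\ge1$. Finally, we may assume $n\ge|J|$. So for $J\ne\varnothing$ the factor $(1-\sum v_i)^{|J|-1}$ is at most one everywhere and, after enlarging $c$, at least $c^{-n}$ on the cube. These facts give (20).

Choose $x_0>0$ with $\Pr(T_{t_0}\le x_0)\ge\frac12$. Since $T$ is nondecreasing, $\kappa(x_0+x,t)\ge\frac12e^{x/2}$ for $x\ge0$ and $t\le t_0$. Apply Lemma 3 with $\Lambda=S_+$ to the function $x\mapsto\Psi(x_0+x,q)$. If $\ell\ge2\sigma+K_0+x_0$, we get
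$$|\psi_n(q)|\le2(c_1e^{x_0})^ne^{(2n-1)\sigma}\int_0^\ell|\Psi(x,q)|\,\kappa(x,t(q))\,dx,\qquad q\in\Gamma .$$
Integrating over $\Gamma$ and using (20), we find
$$\mathcal E\le4W\sum_{n\ge1}(c_1c_2e^{x_0})^n\,e^{-(n-1/2)(\ell-2\sigma)}.$$
Hence there is a constant $K_3\ge K_0+x_0$ such that $\mathcal E\le W$ whenever $\ell\ge2\sigma+K_3$. For such $\ell$, inequality (19) gives $D_n=0$ for all $n\in S_+$. Suitable $a',b'$ exist if $L\ge2\sigma+K_2$ with $K_2=K_3+1$. This establishes Theorem 1. □

## 4. The failure of other size-dependent predictors

Is the paradox caused by the particular function $A(n)$ in (1)? For multinomial data it is not. Let $z_1,\dots,z_k$, $k\ge2$, be the indicators of a measurable partition of $\mathcal Y$ into nonempty sets, so that $X^n$ is the vector of cell counts. For $\alpha\in(0,\infty)^k$ let $\bar\alpha$ denote the sum of its coordinates. Given arbitrary vectors $\alpha_n\in(0,\infty)^k$, consider
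$$\delta(n,U^n)=\frac{X^n+\alpha_n}{n+\bar\alpha_n},\qquad n\in S. \tag{21}$$

**Theorem 2.** *In the multinomial problem, let $C$ be positive definite, $\sigma=\infty$ and $0<a\le b<\infty$. The predictor defined by (21) is admissible if and only if there is a single $\alpha\in(0,\infty)^k$ such that $\delta(n,U^n)=(X^n+\alpha)/(n+\bar\alpha)$ for all $n\in S$.*

*Proof.* Suppose that such an $\alpha$ exists. Given a sample, choose a finite subset of $\mathcal Y$ which contains its points and meets every cell. Divide the mass $\alpha_i$ equally among the chosen points of cell $i$. For the Dirichlet prior with these parameters and any fixed $\theta$, the rule $\delta$ is the unique Bayes rule on samples from this set. A rule whose risk is nowhere larger must therefore agree with $\delta$ at the given sample. Hence $\delta$ is admissible.

Conversely, suppose that $\delta$ is admissible. For $\mathbb R^k$-valued functions $h_n$ of the counts, only finitely many of them nonzero, put
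$$\Phi_h(\theta,p)=\sum_{n\in S}w_n\theta^nE_p\big[h_n(X^n)^TC(\delta-p)\big].$$
This function is continuous on the product of $[a,b]$ and the closed simplex. If it were negative everywhere, $\delta+\varepsilon h$ would dominate $\delta$ for small $\varepsilon>0$. So the linear space of all $\Phi_h$ is disjoint from the open cone of negative functions.

By the Hahn–Banach and Riesz theorems, some probability measure $\Pi$ on this product annihilates every $\Phi_h$. Since $C$ is invertible,
$$\int\theta^nE_p\big[\chi(X^n)(\delta-p)\big]\,d\Pi=0 \tag{22}$$
for every $n\in S$ and every real function $\chi$.

Fix a cell $i$ and put $F_j(s)=\int(\theta/b)^sp_i^j\,d\Pi$. These functions are entire, and bounded for $\operatorname{Re}s\ge0$. In (22) take for $\chi$ the falling factorial $(X_i^n)_j$. The identities $E_p(X_i^n)_j=(n)_jp_i^j$ and $x(x)_j=(x)_{j+1}+j(x)_j$ give
$$(\bar\alpha_n+j)F_{j+1}(n)=(\alpha_{n,i}+j)F_j(n),\qquad0\le j\le n. \tag{23}$$
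Equivalently, at $s=n$ the vector
$$v_j(s)=\big(F_{j+1}(s),\ F_j(s),\ j(F_{j+1}(s)-F_j(s))\big)$$
is orthogonal to $(\bar\alpha_n,-\alpha_{n,i},1)$. For $j\ge2$ it follows that $\det(v_0,v_1,v_j)$ vanishes at every $n\in S$ with $n\ge j$.

By Blaschke's theorem [11, Chapter 15], a bounded holomorphic function in the right half-plane is zero if it vanishes on a set of positive integers whose reciprocals have infinite sum. Thus the determinant vanishes identically.

For $n\in S_+$, the vectors $v_0(n)$ and $v_1(n)$ are linearly independent, because
$$\frac{F_1(n)}{F_0(n)}=\frac{\alpha_{n,i}}{\bar\alpha_n}<\frac{\alpha_{n,i}+1}{\bar\alpha_n+1}=\frac{F_2(n)}{F_1(n)}.$$
Every $v_j(n)$ therefore lies in their span, and (23) holds for all $j\ge0$. So, under the probability measure proportional to $\theta^n\Pi$, the coordinate $p_i$ has all the moments of the beta law with parameters $\alpha_{n,i}$ and $\bar\alpha_n-\alpha_{n,i}$. Hence it has this law.

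For $n,n'\in S_+$, the function $\theta^{n-n'}$ is bounded above and away from zero on $[a,b]$. The same must hold for the ratio of the two beta densities, so their parameters are equal. Thus $\alpha_n$ equals one vector $\alpha$ for all $n\in S_+$.

Finally, $\bar\alpha F_1-\alpha_iF_0$ vanishes on $S_+$, and therefore everywhere. If $0\in S$, then (23) with $n=j=0$ gives $\alpha_{0,i}/\bar\alpha_0=\alpha_i/\bar\alpha$, as required. □

**Remark.** The constant $K_2$ in Theorem 1 cannot be made absolute. Take $k$ cells, $C$ the identity, $m=\infty$ and $S=\{1,2,4,\dots\}$. Then $\sigma=2$ and $p_0$ is uniform.

Suppose that $\delta^1$ is admissible and $L<\infty$. The derivation of (22) did not use $\sigma=\infty$. Taking for $\chi$ the indicators of single count vectors shows that, under the normalized measure $\theta^n\Pi$, the moments of $p$ up to order $n+1$ are those of the Dirichlet law with all parameters $\sqrt n/k$.

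For $j\in S$ with $j\le k$, put
$$F(s)=\int\theta^s\Pr\nolimits_p(j\text{ draws fall in distinct cells})\,d\Pi,\qquad G(s)=\int\theta^s\,d\Pi .$$
At $n=j,2j,4j$, the ratio $F(n)/G(n)$ equals $\prod_{i=1}^{j-1}(1-i/k)\sqrt n/(\sqrt n+i)$. At each of the two doublings its logarithm increases by $\frac j2\log2+o(j)$.

Let $\lambda_j=j^{-1}\log(G(2j)/G(j))$, which lies in $[\log a,\log b]$. Log-convexity of $F$ gives $\lambda_{2j}-\lambda_j\ge\frac14\log2-o(1)$ as $j\to\infty$. Summing over $j$ yields $L\ge(\frac14-o(1))\log k$ as $k\to\infty$.

## 5. Examples

We return to arbitrary $z$ and $C$ as in Section 1.

**Example 1.** Let $N$ be Poisson with mean $\theta$. Then $w_n=1/n!$ and $\sigma=\infty$. If it is known that $\theta\in[a,b]$ with $0<a\le b<\infty$, the predictor $d^1$ is neither admissible nor minimax, however wide the interval is. If it is known only that $\theta\ge a$, or only that $\theta\le b$, then $d^1$ is admissible.

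The domination on $[a,b]$ holds for each pair $(P,\theta)$. It therefore persists for every mixed Poisson size with mixing law on $[a,b]$, even if that law is unknown and depends on $P$.

**Example 2.** Let $N$ be negative binomial with known index $\nu$, so that $w_n=\binom{n+\nu-1}{n}$, $\Theta\subset(0,1)$ and $E_\theta N=\nu\theta/(1-\theta)$. Here $\sigma=\infty$ and $b\le1$. Thus $d^1$ is inadmissible if and only if the expected size is bounded away from zero on $\Theta$. No upper bound is needed.

**Example 3.** Let each of $M$ sampled units respond independently with an unknown probability $q\in[\varepsilon,1-\varepsilon]$, where $0<\varepsilon\le\frac12$. Then $N$ is binomial and
$$\theta=\frac q{1-q},\qquad L=2\log\frac{1-\varepsilon}{\varepsilon},\qquad\log M\le\sigma\le1+\log M .$$
Hence $d^1$ is inadmissible if $M\varepsilon\ge e^{K_1/2}$, and admissible if $M\varepsilon\le\frac12e^{-1-K_2/2}$. To obtain the paradox it is enough to know that the expected numbers of respondents and of nonrespondents both exceed a certain absolute constant. A dominating predictor is (11), with $\Lambda=\{1,\dots,M\}$ and
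$$u_n=\frac{(-1)^{n-1}\,n}{(n+\frac14)(n+1)^3}\binom Mn\binom{M+n}{n}.$$

**Example 4.** Let $n<n'$ belong to $S_+$, and suppose that
$$(b/a)^{n'-n}<A(n')/A(n).$$
Choose $c$ with $(b/a)^{n'-n}A(n)/A(n')<c<1$, and use $\Lambda=\{n,n'\}$, $u_n=1$, $u_{n'}=-c$ in (11). The first two sums in (13) have the required signs, so $d^1$ is inadmissible. With $a=b$ this covers every known law of $N$ which charges two positive sizes.
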